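\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\LARGE A short proof of incremental universality\\[4pt]
for Wigner random matrices}

\vskip .4cm
Claude. Autonomous unpublished manuscript

\vskip .8cm
\textbf{Abstract}
\end{center}

Cicuta and Pernici determined the first term of the $1/n$ expansion at which
the connected correlators of two Wigner ensembles differ, when a given number
of moments of the matrix entries agree. We prove their formula without
generating functions of walks. Each relevant walk is described by a word in two
signs, and one induction counts the walks for any number of traces. The
matrices are real symmetric with zero diagonal, and the entries above the
diagonal are independent, identically distributed and centered, with finite
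moments of all orders. Their law need not be even.

\section{Introduction}

The semicircle law depends on the entries of a Wigner matrix only through
their variance. Higher moments appear in the corrections. The fourth moment
enters the leading term of the two-point connected correlator \cite{az},
\cite{kkp} and the $1/n$ term of the mean spectral density \cite{em}.
G.~M.~Cicuta and M.~Pernici \cite{cp} found the general rule, which they named
incremental universality: the moment of order $2j$, with $j\ge2$, does not
enter the normalized $r$-trace connected correlator before the order
$n^{2-r-j}$, and its coefficient at that order is a sum of products of binomial
coefficients.

Their proof has two parts. The usual power counting reduces the problem to
closed walks on a tree, with one special edge run many times. These walks are
then enumerated by means of the Catalan generating function, its derivative
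and a known formula for its powers; the result for one walk had been
conjectured by O.~Khorunzhiy \cite{kh}. A further lemma glues $r$ walks
together. In a study of sample covariance matrices, B.~Deitmar
\cite[Proposition 4.2]{dei} had obtained a two-coloured version of the count
for one walk. He removes leaves until a seed graph is left, and counts with the
B.E.S.T. theorem on Euler circuits and an enumeration of bipartite trees.

This note keeps the power counting and replaces the enumeration. Give a step
the sign $-$ if it approaches the special edge, and the sign $+$ otherwise.
Then every word of even length with more $+$ than $-$ occurs, and the number of
walks with given words does not depend on the positions of the signs. The
reason is that deleting a pair $+-$ deletes a leaf. The binomial coefficients
just choose the positions of the minus signs.

The use of two signs on a circle is old. It goes back to the cycle lemma of
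Dvoretzky and Motzkin \cite{dm}. Closest to our argument are the patterns of
black and white dots of Kusalik, Mingo and Speicher \cite{kms}, which Armstrong,
Mingo, Speicher and Wilson used to count non-crossing half-pairings and words
in a free group \cite[Lemma 13 and Theorem 14]{amsw}. Here that idea is applied
directly to the $r$ labelled walks, so no planar diagram has to be constructed.
None of the results just cited is assumed.

Sections 2 and 3 give the statements, and the Conclusions compare the argument
with the earlier ones. The complete proofs are in the Supporting information
appendix.

\section{Single-trace averages}

Throughout the note, $A$ is a real symmetric matrix of order $n\ge2$ with zero
diagonal. The entries $A_{a,b}$, $a<b$, are independent and have a common law,
which does not depend on $n$. All the moments
$v_h=\langle (A_{a,b})^h\rangle$ are finite, with $v_1=0$ and $v_2>0$. As in
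\cite{cp}, we write
\[
B=\frac{A}{\sqrt{(n-1)v_2}}\ ,\qquad N_s=n(n-1)\cdots(n-s+1).
\]

Fix $j\ge2$, and take two ensembles which share the moments
$v_2,v_3,\dots,v_{2j-1}$. The symbol $\Delta$ denotes the value of a quantity
in the first ensemble minus its value in the second. For a fixed integer
$k\ge j$,
\begin{equation}
\Delta\Big\langle\frac1n\tr B^{2k}\Big\rangle
=n^{1-j}\left[\binom{2k}{k-j}\frac{\Delta v_{2j}}{v_2^j}
+O\Big(\frac1n\Big)\right],
\label{one}
\end{equation}
and for $k<j$ the difference is zero. For even laws this is Eq.~(2.5) of
\cite{cp}. It is the case $r=1$ of Theorem \ref{main} below.

To express it in terms of eigenvalues, define for $l\ge1$
\begin{equation}
R_l(y)=\frac{\cos 2l\theta}{\pi\sqrt{4-y^2}}\ ,\qquad
y=2\cos\theta,\quad 0<\theta<\pi,
\label{R}
\end{equation}
and $R_l(y)=0$ for $|y|\ge2$. The mean spectral densities of $B$ in the two
ensembles satisfy
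\begin{equation}
\Delta\rho_n(y)=n^{1-j}\,\frac{\Delta v_{2j}}{v_2^j}\,R_j(y)+O(n^{-j}),
\label{rhoone}
\end{equation}
in the sense that the equality holds after integration against any fixed
polynomial.

\section{Connected correlators of $r$ traces}

The connected correlator $\langle X_1\cdots X_r\rangle_c$ is the joint
cumulant of $X_1,\dots,X_r$; for $r=1$ it is the expectation. Let
$m_1,\dots,m_r$ be positive integers and put $k=(m_1+\dots+m_r)/2$, which may
be a half-integer. If all the $m_i$ are even, define
\begin{equation}
c_j=2^{r-1}\sum_{\substack{j_1+\dots+j_r=j\\ j_1,\dots,j_r\ge1}}\
\prod_{i=1}^r\binom{m_i}{\frac{m_i}{2}-j_i},
\label{c}
\end{equation}
where a binomial coefficient with negative lower index is zero. Otherwise put
$c_j=0$.

\begin{theorem}\label{main}
Fix $r\ge1$, $j\ge2$ and $m_1,\dots,m_r\ge1$. For the ensembles of Section 2,
the connected correlator is a polynomial in $n$ and in the moments, of the form
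\begin{equation}
\langle\tr A^{m_1}\cdots\tr A^{m_r}\rangle_c
=P+c_j\,N_{k-j+2}\,v_{2j}\,v_2^{k-j}+Q .
\label{structure}
\end{equation}
The polynomials $P$ and $Q$ are the same for all ensembles. $P$ contains only
$n$ and $v_2,\dots,v_{2j-1}$. $Q$ has degree at most $k-j+1$ in $n$, and is
zero if $k<j$. The middle term is omitted if $c_j=0$.

Consequently, for two ensembles which share $v_2,\dots,v_{2j-1}$,
\begin{equation}
\Delta\Big\langle\frac{\tr B^{m_1}}{n}\cdots\frac{\tr B^{m_r}}{n}\Big\rangle_c
=n^{2-r-j}\left[c_j\,\frac{\Delta v_{2j}}{v_2^j}+O\Big(\frac1n\Big)\right],
\label{many}
\end{equation}
and the difference is zero if $k<j$.
\end{theorem}

Eq.~(\ref{structure}) is proved in Appendices A and B. To get
Eq.~(\ref{many}), take its difference between the two ensembles, in which $P$
cancels, and divide by $n^r(n-1)^kv_2^k$. For even laws and $j\ge r$,
Eq.~(\ref{many}) gives the main formula of \cite{cp}, Eq.~(3.1) there.

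Let $\mu_n$ be the empirical distribution of the eigenvalues of $B$, and let
$\rho_n(y_1,\dots,y_r)$ denote the signed measure
$\langle\mu_n(dy_1)\cdots\mu_n(dy_r)\rangle_c$. For the same pair of ensembles,
Appendix B also gives
\begin{equation}
\begin{split}
\Delta\rho_n(y_1,\dots,y_r)={}&2^{r-1}n^{2-r-j}\,\frac{\Delta v_{2j}}{v_2^j}
\sum_{\substack{j_1+\dots+j_r=j\\ j_1,\dots,j_r\ge1}}
R_{j_1}(y_1)\cdots R_{j_r}(y_r)\\
&+O(n^{1-r-j}),
\end{split}
\label{rhomany}
\end{equation}
again after integration against any fixed polynomial. Eqs.~(\ref{rhoone}) and
(\ref{rhomany}) are the precise versions of the formal Eqs.~(2.9) and (3.3) of
\cite{cp}.

\section{Conclusions}

For the real symmetric ensembles with zero diagonal of Section 2, incremental
universality follows from power counting and one induction on leaves. The
relation with previous work is as follows.

\begin{itemize}
\item For even laws, the formulas of Sections 2 and 3 are due to Cicuta and
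Pernici \cite{cp}. The reduction to trees in Appendix A is the standard one,
which they also use. It needs only $v_1=0$, because a closed walk on a tree
automatically runs each edge an even number of times.

\item The enumeration in \cite{cp} distinguishes walks according to their first
edge, treats separately a special edge run twice, extracts coefficients from
the powers of the Catalan series, and then passes from one walk to $r$ walks.
Lemma \ref{count} replaces all these steps. Even Wigner's count by Catalan
numbers is a consequence of it, and not an ingredient.

\item The counts in \cite{dei} and \cite{amsw} first associate with each walk,
or word, a fully reduced object, and then count its preimages. In Lemma
\ref{count} the signs are fixed first. They locate a leaf at the same step of
all the walks being counted, so one deletion completes the proof.
\end{itemize}

\section{Supporting information appendix: index}

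\noindent A) From connected correlators to marked paths.

\noindent B) The leading coefficient of $v_{2j}$.

\noindent C) Checks at low orders.

\medskip
Appendix A and the first subsection of Appendix B form the proof of Theorem
\ref{main}. The rest of Appendix B deduces the statements on single walks and
on spectral densities. Appendix C is not used in the proofs.

\section{Appendix A: From connected correlators to marked paths}

A \emph{path} is an $r$-tuple $(\gamma_1,\dots,\gamma_r)$ of closed walks on
the complete graph with vertices $1,\dots,n$; each walk has a specified
starting point. The graph of the path consists of the $V$ vertices and the $E$
unoriented edges which it uses. Let $\phi_i$ be the product of the entries of
$A$ along $\gamma_i$. By multilinearity, the left side of
Eq.~(\ref{structure}) is the sum of $\langle\phi_1\cdots\phi_r\rangle_c$ over
the paths with lengths $m_1,\dots,m_r$.

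This weight is the coefficient of $x_1\cdots x_r$ in the formal series
$\log\langle\exp\sum_i x_i\phi_i\rangle$. Expanding the logarithm gives
\begin{equation}
\langle\phi_1\cdots\phi_r\rangle_c
=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\ \prod_{S\in\pi}\ \prod_{f}v_{h(f,S)} .
\label{weight}
\end{equation}
Here $\pi$ ranges over the partitions of $\{1,\dots,r\}$, $h(f,S)$ is the
number of times the walks $\gamma_i$, $i\in S$, run the edge $f$, and $v_0=1$.
The weight vanishes in two cases:
\begin{enumerate}
\item[(a)] Some edge is run only once. Then every term contains $v_1=0$.
\item[(b)] The walks form two non-empty groups with no common edge. Then, by
independence, the logarithm is a sum of two series, neither of which contains
all the $x_i$.
\end{enumerate}
Discard these paths. The others have connected graphs. Group them in classes
under relabelling of the vertices. There is a finite list of classes,
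independent of $n$, and a class with $V$ vertices consists of $N_V$ paths of
equal weight.

Put into $P$ the classes in which every edge is run fewer than $2j$ times. If
$k<j$ there are no others. In any other class $2k\ge 2j+2(E-1)$, that is
\begin{equation}
E\le k-j+1 .
\label{E}
\end{equation}
Among these, put into $Q$ the classes with $V\le k-j+1$.

A class which is left has $V>k-j+1\ge E$, so its graph is a tree and $V=E+1$. A
closed walk on a tree runs each edge equally often in the two directions.
Hence $k$ is an integer, and $E>k-j$ forces equality in Eq.~(\ref{E}). Thus one
edge $e$ is run $2j$ times and every other edge twice. An edge run twice
belongs to a single walk. Since the paths (b) have been discarded, every walk
must therefore run $e$.

Call \emph{marked path} a path together with a special edge $e$, such that
\begin{quote}
the graph is a tree, every walk runs $e$, and every other edge of the graph is
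run exactly twice in total.
\end{quote}
The paths left above are exactly the marked paths in which $e$ is run $2j$
times: indeed such a marked path is not of type (a) or (b), and has $V=k-j+2$.
As $2j>2$, the path determines $e$.

For these paths, the partition with one block contributes $v_{2j}v_2^{k-j}$ to
Eq.~(\ref{weight}). Every other partition divides the $2j$ runs of $e$ among
several blocks, so it contributes only moments of order less than $2j$; add
these terms to $P$. To prove Eq.~(\ref{structure}), it remains to show that the
number of these marked paths is $c_jN_{k-j+2}$.

\section{Appendix B: The leading coefficient of $v_{2j}$}

\subsection{Enumeration of marked paths}

In a marked path, root the tree at the edge $e$. Each vertex outside $e$ has a
\emph{parent}, its unique neighbour in the direction of $e$, and each edge
other than $e$ joins a vertex to its parent. Give the sign $-$ to every step
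from a vertex to its parent, and the sign $+$ to all the other steps, including
those on $e$. Each walk then spells a word in the two signs.

An edge other than $e$ is run by one walk, once in each direction, and so gives
one $+$ and one $-$ to that walk. Therefore the excess of $+$ over $-$ in a
word is the number of times its walk runs $e$. For the same reason, a marked
path with $d$ minus signs in all has $d+2$ vertices.

\begin{lemma}\label{count}
Let $w_1,\dots,w_r$ be words of even length, each with more $+$ than $-$, and
with $d$ minus signs in all. Exactly $2^{r-1}N_{d+2}$ marked paths spell these
words.
\end{lemma}

\begin{proof}
We use induction on $d$. If $d=0$, the tree is the edge $e$ and each walk goes
back and forth on it. Choosing $e$ and the $r$ starting points gives
$\binom n2 2^r=2^{r-1}N_2$ marked paths.

Let $d>0$. Some word, say $w_1$, contains both signs. Read cyclically, it has a
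$+$ immediately followed by a $-$. Moving the starting point of $\gamma_1$ by a
fixed number of steps is a bijection of marked paths which rotates the first
word, so we may assume that $w_1=w_1'\,{+}\,{-}$. The words
$w_1',w_2,\dots,w_r$ satisfy the hypothesis, with $d-1$ minus signs.

Take a marked path which spells $w_1,\dots,w_r$, and let $a\to b\to a'$ be the
last two steps of $\gamma_1$. The second has the sign $-$, so $b$ is outside
$e$ and $a'$ is its parent. The first has the sign $+$ and is not on $e$, so
$a$ is also the parent of $b$. Thus $a=a'$, and these two steps are the only
runs of the edge $\{a,b\}$. Delete them. Each of the $r$ resulting closed walks
runs $e$ and avoids $\{a,b\}$, which separates $b$ from $e$; hence none of them
visits $b$. So $b$ was a leaf, and we are left with a marked path which spells
$w_1',w_2,\dots,w_r$.

Conversely, take any marked path which spells $w_1',w_2,\dots,w_r$. It has
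$d+1$ vertices. Choose one of the $n-d-1$ other vertices $b$, and append to
$\gamma_1$ a step to $b$ and a step back. This gives a marked path which spells
$w_1,\dots,w_r$, and inverts the deletion. The required number is therefore
$2^{r-1}N_{d+1}(n-d-1)=2^{r-1}N_{d+2}$.
\end{proof}

If some $m_i$ is odd there is no marked path, and $c_j=0$. If $m_i$ is even,
there are $\binom{m_i}{m_i/2-j_i}$ words of length $m_i$ with excess $2j_i$.
Let $j_1+\dots+j_r=j$, with all $j_i\ge1$, so that $d=k-j$. By Lemma
\ref{count}, the number of marked paths in which each $\gamma_i$ runs $e$
exactly $2j_i$ times is
\begin{equation}
2^{r-1}N_{k-j+2}\prod_{i=1}^r\binom{m_i}{\frac{m_i}{2}-j_i}.
\label{number}
\end{equation}
The sum over $j_1,\dots,j_r$ is $c_jN_{k-j+2}$. This completes the proof of
Theorem \ref{main}.

\subsection{Single walks}

Dividing Eq.~(\ref{number}) by $N_{k-j+2}$ counts the marked paths up to
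relabelling. For $r>1$ this is Lemma 1 of \cite{cp}. For $r=1$ it is their
Theorem 1: for $1\le j\le k$ there are $\binom{2k}{k-j}$ classes of closed
walks of $2k$ steps on a tree, with a special edge run $2j$ times and all the
other edges run twice. The value $j=1$ is included, since Lemma \ref{count}
allows it. In that case any of the $k$ edges can be special, and forgetting the
mark leaves
\[
\frac1k\binom{2k}{k-1}=\frac1{k+1}\binom{2k}{k}
\]
classes, the Catalan number $C_k$.

For an even law, let $F_j^{(2k)}$ be the part of $\langle\tr A^{2k}\rangle$
whose highest moment is $v_{2j}$. For $2\le j\le k$, the polynomial $P$ does
not contribute to it, and Eq.~(\ref{structure}) gives
\[
F_j^{(2k)}=\binom{2k}{k-j}N_{k-j+2}\,v_{2j}v_2^{k-j}+O(n^{k-j+1}).
\]
The walks in $F_1^{(2k)}$ have $k$ edges, each run twice, and at most $k$
vertices unless the graph is a tree. Hence
$F_1^{(2k)}=C_kN_{k+1}v_2^k+O(n^k)$. These two formulas give Eq.~(2.4) of
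\cite{cp}.

\subsection{Moments of $R_l$}

The function in Eq.~(\ref{R}) is the one in Eq.~(2.7) of \cite{cp}, because
the Chebyshev polynomials $U_s(\cos\theta)=\sin((s+1)\theta)/\sin\theta$
satisfy $yU_{2l-1}(y/2)-2U_{2l-2}(y/2)=2\cos2l\theta$. Its moments count the
same words as above. With $z=\exp(\mathrm{i}\theta)$,
\begin{equation}
\int_{-2}^2 y^mR_l(y)\,dy
=\frac1{2\pi}\int_{-\pi}^{\pi}(z+z^{-1})^m z^{-2l}\,d\theta
=\begin{cases}\binom{m}{m/2-l}, & m\text{ even},\\[2pt]
0, & m\text{ odd}.\end{cases}
\label{moments}
\end{equation}
So Eq.~(\ref{rhomany}), integrated against $y_1^{m_1}\cdots y_r^{m_r}$ with all
$m_i\ge1$, is Eq.~(\ref{many}). If some $m_i=0$, the leading term vanishes by
Eq.~(\ref{moments}). The left side vanishes too: for $r=1$ both measures have
mass one, and for $r\ge2$ a cumulant with a constant argument is zero. By
linearity, Eqs.~(\ref{rhoone}) and (\ref{rhomany}) hold against every
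polynomial.

\section{Appendix C: Checks at low orders}

The term $6N_3v_4v_2$ of $\langle\tr A^6\rangle$ comes from the six words of
length $6$ with one minus sign. With $e=\{1,2\}$, the corresponding classes of
walks are represented by
\[
\begin{array}{cc@{\qquad\qquad}cc}
{+}{+}{+}{+}{+}{-} & 1\,2\,1\,2\,1\,3\,1 &
{+}{+}{-}{+}{+}{+} & 1\,2\,3\,2\,1\,2\,1\\
{+}{+}{+}{+}{-}{+} & 1\,2\,1\,2\,3\,2\,1 &
{+}{-}{+}{+}{+}{+} & 1\,3\,1\,2\,1\,2\,1\\
{+}{+}{+}{-}{+}{+} & 1\,2\,1\,3\,1\,2\,1 &
{-}{+}{+}{+}{+}{+} & 3\,1\,2\,1\,2\,1\,3
\end{array}
\]
The following values of Eq.~(\ref{c}) agree with the exact correlators listed
in Appendix E of \cite{cp}.
\[
\begin{array}{c|c|c|l}
(m_1,\dots,m_r) & j & \text{term} & c_j\\ \hline
(10) & 2 & N_5v_4v_2^3 & 120\\
(14) & 3 & N_6v_6v_2^4 & 1001\\
(6,4) & 3 & N_4v_6v_2^2 & 2(15+6\cdot4)=78\\
(6,6) & 4 & N_4v_8v_2^2 & 2(15+6\cdot6+15)=132\\
(4,4,4) & 3 & N_5v_6v_2^3 & 4\cdot4^3=256\\
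(6,4,2) & 4 & N_4v_8v_2^2 & 4(15+6\cdot4)=156
\end{array}
\]

\begin{thebibliography}{99}

\bibitem{az} J. D'Anna and A. Zee, \textsl{Correlations between eigenvalues of
large random matrices with independent entries}, Phys. Rev. \textbf{E53} (1996)
1399--1410.

\bibitem{kkp} A. Khorunzhy, B. Khoruzhenko and L. Pastur, \textsl{Asymptotic
properties of large random matrices with independent entries}, J. Math. Phys.
\textbf{37} (1996) 5033.

\bibitem{em} N. Enriquez and L. M\'enard, \textsl{Asymptotic expansion of the
expected spectral measure of Wigner matrices}, Electron. Commun. Probab.
\textbf{21} (2016), arXiv:1506.03002.

\bibitem{cp} G. M. Cicuta and M. Pernici, \textsl{Incremental universality of
Wigner random matrices}, arXiv:2505.03714 (2025).

\bibitem{kh} O. Khorunzhiy, \textsl{On high moments and the spectral norm of
large dilute Wigner random matrices}, arXiv:1107.5724, Section 6.2.

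\bibitem{dei} B. Deitmar, \textsl{Trace moments of the sample covariance matrix
with graph-coloring}, arXiv:2208.05371 (2022).

\bibitem{dm} A. Dvoretzky and Th. Motzkin, \textsl{A problem of arrangements},
Duke Math. J. \textbf{14} (1947) 305--313.

\bibitem{kms} T. Kusalik, J. A. Mingo and R. Speicher, \textsl{Orthogonal
polynomials and fluctuations of random matrices}, J. Reine Angew. Math.
\textbf{604} (2007) 1--46.

\bibitem{amsw} C. Armstrong, J. A. Mingo, R. Speicher and J. C. H. Wilson,
\textsl{The non-commutative cycle lemma}, arXiv:0903.4601 (2009).

\end{thebibliography}
\end{document}
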